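# WHEN DOES SIMPLIFIED REGULARIZATION IN HILBERT SCALES ADMIT A MONOTONE ERROR RULE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

George and Nair (2003) adapted the form of the monotone error rule of Tautenhahn and Hämarik to the simplified regularization $(A+\alpha L^s)x=\tilde y$, where $A$ is positive and self-adjoint and $\|Ax\|$ is equivalent to $\|L^{-a}x\|$. We ask whether the guarantee of that rule can be kept as well: for every solution compatible with the data, the chosen parameter should be at least as good as every larger one. We prove that a convergent rule with this guarantee exists if and only if $s\ge a$. In that case we give an explicit rule without tuning constants. It satisfies an oracle inequality with leading constant one and has optimal order for every smoothness $0<t\le s+a$. For $s<a$ the guarantee can be had up to a factor $1+\varepsilon$ in the squared error, at the price of multiplying the noise level by $\varepsilon^{-(a-s)/(2a+2s)}$. If $L$ has discrete spectrum with bounded ratios of consecutive eigenvalues, this price is sharp, and, among $0<t\le s+a$, the principle of George and Nair has optimal order exactly for $t\le\min\{2a,(3s+a)/2\}$.

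2020 Mathematics Subject Classification: 65J20, 47A52, 65R30

## 1. Introduction

Among the parameter choice strategies for Tikhonov regularization, the monotone error rule of Tautenhahn and Hämarik [14] carries an unusual guarantee. From the data and the noise level $\delta$ it computes a parameter beyond which the error increases. Hence no larger parameter does better for the data at hand, and this statement involves no unknown constants. The rule is of optimal order, and it is used in practice as an upper bound for the best parameter (see [5], [13]). Its derivation needs the increments of the regularized solutions to lie in the range of the adjoint operator, so it does not cover Lavrentiev's method.

For an equation $Ax=y$ with $A$ positive and self-adjoint, George and Nair [2] combined Lavrentiev's method with the Hilbert scale approach of Natterer [9]. They studied

$$(A+\alpha L^s)\tilde x_\alpha=\tilde y,\qquad \|y-\tilde y\|\le\delta. \tag{1.1}$$

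If $A$ smooths by $a$ steps of the scale and the solution has smoothness $0<t\le s+a$, an a priori choice of $\alpha$ gives the optimal order $\delta^{t/(t+a)}$.

Several a posteriori choices are known. Morozov's principle gives the optimal order for $t\le s$ (Janno and Tautenhahn [6]). The balancing principle [10], used in Hilbert scales in [4], requires an explicit bound for the propagated noise. For $s=0$ the rule of Raus [12] is quasi-optimal (see [8], [11]). In [3], George and Nair proposed a discrepancy function modelled on the one in [14]. We have not found it discussed whether any rule for (1.1) retains the guarantee of [14].

This paper answers that question. We call a parameter *safe* if it is at least as good as all larger ones, for every solution compatible with the data. No commutativity of $A$ and $L$ is assumed, except in (b).

(a) For $s\ge a$ there is a safe rule that uses only $A$, $L^s$, $\tilde y$ and $\delta$. Its error is at most $\inf_\alpha\{\|\tilde x_\alpha-\hat x\|+C\delta\alpha^{-a/(s+a)}\}$, where $\hat x$ is the solution (Theorems 3.2 and 4.3).

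(b) This rule selects a root of the monotone error equation by a global criterion. The classical choice, the largest root, loses the optimal order for $s>a$, even when $A=L^{-a}$. So does every rule that insists on a monotone error beyond the chosen parameter (Theorem 5.2).

(c) For $s<a$ no safe rule converges. With a tolerance $\varepsilon$, the bound in (a) holds with $\delta$ replaced by $\varepsilon^{-(a-s)/(2a+2s)}\delta$ and an extra factor $\sqrt{1+\varepsilon}$. Under a mild condition on the spectrum of $L$, the exponent is sharp for every $A$ (Theorems 4.2 and 5.1).

(d) Under the same spectral condition we find the exact order of the principle in [3] for $t\le s+a$ (Theorem 6.1). This enlarges the range stated there when $s<2a$ and corrects it when $s>2a$.

The differential inequality behind (a) is that of [14]. Minimizing a computable majorant of the error has a statistical counterpart in the risk hull method [1].

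## 2. Preliminaries

Let $H$ be a real Hilbert space and $L\ge I$ an unbounded self-adjoint operator. Write $\|x\|_r=\|L^rx\|$, let $H_r$ be the corresponding Hilbert scale, and put $M_{\rho,t}=\{x\in H_t:\|x\|_t\le\rho\}$. Throughout, $A$ is bounded, positive and self-adjoint, and

$$c_1\|x\|_{-a}\le\|Ax\|\le c_2\|x\|_{-a},\qquad x\in H, \tag{2.1}$$

with $a,c_1,c_2>0$. We fix $s\ge0$ and set

$$\theta=\frac a{s+a},\quad T=L^{-s/2}AL^{-s/2},\quad R_\alpha=(T+\alpha I)^{-1},\quad S_\alpha=(A+\alpha L^s)^{-1}.$$

With $y=A\hat x$ and $\|y-\tilde y\|\le\delta$, where $\delta>0$, we write

$$\tilde x_\alpha=S_\alpha\tilde y,\quad r_\alpha=\tilde y-A\tilde x_\alpha,\quad E_\alpha=\|\tilde x_\alpha-\hat x\|,\quad \eta_\alpha=\delta\alpha^{-\theta}.$$

The value $\alpha=\infty$ is allowed, with $\tilde x_\infty=0$ and $\eta_\infty=0$. The letters $C$ and $k$ denote positive constants depending only on $a,s,t,c_1,c_2$, unless more is said, and $\asymp$ denotes equivalence up to such constants.

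Besides the moment inequality we use two standard facts. Let $P,Q$ be bounded, positive, self-adjoint and injective, and let $X$ be bounded.

* *Heinz–Kato inequality* [7]. If $\|QXh\|\le m\|Ph\|$ for all $h$, then $\|Q^\nu Xh\|\le m^\nu\|X\|^{1-\nu}\|P^\nu h\|$ for $0\le\nu\le1$. In particular, $P\le Q$ implies $P^\nu\le Q^\nu$.
* *Duality.* If $|\langle v,h\rangle|\le m\|Ph\|$ for all $h$, then $v=Pw$ with $\|w\|\le m$.

Duality and (2.1) give $R(A)=H_a$ and $\|Av\|_a\le c_2\|v\|$. The following is a variant of [2, Proposition 3.1].

**PROPOSITION 2.1.** *The operator $W=T^{-(1-\theta)/2}L^{-s/2}$ is bounded and invertible, with $\|W\|\le c_1^{-(1-\theta)/2}$ and $\|W^{-1}\|\le C$. Moreover,*

$$WAW^*=T^\theta,\qquad S_\alpha=W^*T^{1-\theta}R_\alpha W,\qquad WAL^{-s}=TW, \tag{2.2}$$

$$\|T^\nu Wh\|\asymp\|h\|_{-\nu(s+a)},\qquad 0\le\nu\le1. \tag{2.3}$$

*If $x\in H_t$ with $0\le t\le s+a$, then $x=W^*T^{t/(s+a)}v$ with $\|v\|\le C\|x\|_t$.*

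*Proof.* By (2.1), $c_1L^{-a}\le A\le c_2L^{-a}$. Hence

$$c_1L^{-(s+a)}\le T\le c_2L^{-(s+a)},\qquad c_1^{1-\theta}L^{-s}\le T^{1-\theta}\le c_2^{1-\theta}L^{-s}.$$

So the map $T^{(1-\theta)/2}x\mapsto L^{-s/2}x$ extends to an invertible operator $W^*$ with the stated bounds, and

$$L^{-s/2}=W^*T^{(1-\theta)/2}=T^{(1-\theta)/2}W.$$

Substituting this into the definition of $T$ and into $S_\alpha=L^{-s/2}R_\alpha L^{-s/2}$ gives the first two identities in (2.2). The third follows from $L^{-s}=W^*T^{1-\theta}W$.

The third identity and (2.1) give (2.3) for $\nu=1$. The Heinz–Kato inequality with $X=W$ and with $X=W^{-1}$ gives the other values of $\nu$. Finally, if $x=W^*u\in H_t$, then $|\langle u,Wh\rangle|\le C\|x\|_t\|T^{t/(s+a)}Wh\|$ for all $h$, and duality applies. $\square$

**LEMMA 2.2.** *For $\alpha>0$, $0\le r\le s$ and $0\le t\le s+a$,*

$$\|S_\alpha h\|\le C\alpha^{-(a+r)/(s+a)}\|h\|_{-r}, \tag{2.4}$$

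$$\|AS_\alpha h\|\le C\alpha^{-\theta}\|Ah\|,\qquad \|AS_\alpha\|\le C,\qquad \|AS_\alpha h\|_{-a}\le C\|h\|_{-a}, \tag{2.5}$$

$$\|x-S_\alpha Ax\|\le C\alpha^{t/(s+a)}\|x\|_t. \tag{2.6}$$

*As $\alpha\to0$, we have $r_\alpha\to0$ and $S_\alpha Ax\to x$ for every $x\in H$. If $\tilde y\neq0$, then $r_\alpha\ne0$. Further,*

$$\tilde x_\alpha-\tilde x_\beta=(1-\alpha/\beta)S_\alpha r_\beta,\qquad 0<\alpha<\beta\le\infty. \tag{2.7}$$

*Proof.* By (2.2),

$$WAS_\alpha=TR_\alpha W,\qquad Wr_\alpha=\alpha R_\alpha W\tilde y,\qquad (I-S_\alpha A)W^*=W^*\alpha R_\alpha.$$

All claims except (2.7) now follow from Proposition 2.1, the bound $\|T^\tau R_\alpha\|\le\alpha^{\tau-1}$ for $0\le\tau\le1$, and the strong convergence $\alpha R_\alpha\to0$. For (2.7), note that $(A+\alpha L^s)\tilde x_\beta=\tilde y-(1-\alpha/\beta)r_\beta$. $\square$

In particular, $\alpha\mapsto\tilde x_\alpha$ is continuous on $(0,\infty]$, and $\alpha\,d\tilde x_\alpha/d\alpha=-S_\alpha r_\alpha$.

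## 3. The parameter choice rules

The solutions compatible with the data form the set

$$U=\{x\in H:\|Ax-\tilde y\|\le\delta\}.$$

For a given $x\in U$ we write $e_\alpha=\|\tilde x_\alpha-x\|$.

**DEFINITION.** Let $\varepsilon\ge0$. A parameter $\alpha\in(0,\infty]$ is *$\varepsilon$-safe* if

$$\|\tilde x_\alpha-x\|^2\le(1+\varepsilon)\|\tilde x_\beta-x\|^2\quad\text{for all }\beta\in[\alpha,\infty]\text{ and all }x\in U.$$

It is *safe* if it is $0$-safe.

Safety depends only on $A$, $L^s$, $\tilde y$ and $\delta$. For each pair $\alpha,\beta$ it asks that a convex quadratic function of $x$ be nonnegative on $U$. If $\tilde y=0$, then all $\tilde x_\alpha$ vanish and every rule below takes $\alpha=\infty$. In the rest of this section $\tilde y\ne0$.

**PROPOSITION 3.1.** *There is a smallest $\varepsilon$-safe parameter $\alpha_\varepsilon\in(0,\infty]$.*

*Proof.* The set of $\varepsilon$-safe parameters contains $\infty$ and is closed in $(0,\infty]$ by continuity. Choose $\beta<\infty$ with $\|r_\beta\|\le\delta$. If some $\alpha<\beta$ were $\varepsilon$-safe, the choice $x=\tilde x_\beta$ would give $\tilde x_\alpha=\tilde x_\beta$. This contradicts (2.7). $\square$

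In two cases we can give explicit rules. First let $s\ge a$. Then $S_\alpha r_\alpha\in H_s\subset R(A)$, so we may define

$$w_\alpha=A^{-1}S_\alpha r_\alpha,\qquad D(\alpha)=\frac{\langle r_\alpha,w_\alpha\rangle}{\|w_\alpha\|}.$$

The operator $A^{-1}S_\alpha=\alpha^{-1}A^{-1}L^{-s}(I-AS_\alpha)$ is bounded and continuous in $\alpha$. By duality, (2.4) with $r=a$ and (2.5) give

$$\|A^{-1}S_\alpha\|\le C\alpha^{-2\theta},\qquad \|A^{-1}S_\alpha A\|\le C\alpha^{-\theta}. \tag{3.1}$$

The recipe of [14] would take the smallest $\alpha$ such that $D\ge\delta$ on $(\alpha,\infty)$. We instead maximize

$$G(\alpha)=\int_\alpha^\infty\big(D(\tau)-\delta\big)\|w_\tau\|\,\frac{d\tau}\tau,\qquad G(\infty)=0.$$

The integral converges by (3.1), since $r_\tau$ is bounded.

**THEOREM 3.2.** *Let $s\ge a$. Then $G$ attains its maximum on $(0,\infty]$, and every maximizer $\alpha_G$ is safe. If $\alpha_G<\infty$, then $D(\alpha_G)=\delta$.*

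*Proof.* For small $\alpha$ we have $D(\alpha)\le\|r_\alpha\|<\delta$, so $G$ increases near $0$. Hence a maximizer exists, and a finite one satisfies $G'=0$, that is, $D=\delta$. For $x\in U$,

$$\frac\alpha2\frac{d}{d\alpha}e_\alpha^2=\langle x-\tilde x_\alpha,Aw_\alpha\rangle=\langle r_\alpha,w_\alpha\rangle+\langle Ax-\tilde y,w_\alpha\rangle.$$

The last term has modulus at most $\delta\|w_\alpha\|$. Integration gives, for $\alpha<\beta\le\infty$,

$$0\le\tfrac12(e_\beta^2-e_\alpha^2)-\big(G(\alpha)-G(\beta)\big)\le2\delta\int_\alpha^\beta\|w_\tau\|\frac{d\tau}\tau. \tag{3.2}$$

The left inequality with $\alpha=\alpha_G$ proves safety. $\square$

Next let $s=0$, which is Lavrentiev's method. The function $\alpha\|S_\alpha r_\alpha\|=\|(\alpha S_\alpha)^2\tilde y\|$ increases from $0$ to $\|\tilde y\|$. The rule of Raus [12] takes the parameter $\alpha_R$ at which it equals $c\delta$, with $\alpha_R=\infty$ if $\|\tilde y\|\le c\delta$.

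**THEOREM 3.3.** *Let $s=0$, $\varepsilon>0$ and $c=1+\sqrt{1+1/\varepsilon}$. Then $\alpha_R$ is $\varepsilon$-safe.*

*Proof.* We may assume $\alpha_R<\infty$. Let $x\in U$, $\tau\ge\alpha_R$, $v=\tilde x_\tau-x$, $\xi=\tilde y-Ax$ and $d=c-1$. Then

$$\tau v'=-S_\tau r_\tau=S_\tau Av-S_\tau\xi,\qquad \|S_\tau r_\tau\|\ge c\eta_\tau,\qquad\|S_\tau\xi\|\le\eta_\tau.$$

Hence $\|S_\tau Av\|\ge d\eta_\tau$. Since $0\le S_\tau A\le I$, we obtain

$$\tau\langle v,v'\rangle\ge d^2\eta_\tau^2-e_\tau\eta_\tau.$$

Put $F_\tau=(e_\tau^2+d^2\eta_\tau^2)^{1/2}$. As $\tau\eta_\tau'=-\eta_\tau$, the last inequality shows that $F_\tau-\eta_\tau$ is nondecreasing.

Now let $\beta>\alpha=\alpha_R$ and $\Delta=\eta_\alpha-\eta_\beta$. Squaring $F_\alpha\le F_\beta+\Delta$ and using $F_\beta\le e_\beta+d^2\eta_\beta$ gives

$$e_\alpha^2\le e_\beta^2+2\Delta e_\beta-(d^2-1)\Delta^2\le(1+\varepsilon)e_\beta^2.\qquad\square$$

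## 4. Error estimates

Put

$$\gamma=\max\Big\{0,\ \frac{a-s}{2(a+s)}\Big\}.$$

In this section $0<\varepsilon\le1$ if $s<a$, and $0\le\varepsilon\le1$ if $s\ge a$. In the latter case $\varepsilon^{-\gamma}$ means $1$.

The key step is that all compatible solutions rank two parameters in nearly the same way.

**LEMMA 4.1.** *There is $K=C\varepsilon^{-\gamma}$ such that, for all $x\in U$ and $0<\alpha<\beta\le\infty$,*

$$e_\alpha^2-(1+\varepsilon)e_\beta^2\le E_\alpha^2-E_\beta^2+K(\eta_\alpha-\eta_\beta)(E_\beta+K\eta_\alpha).$$

*Proof.* Put $h=x-\hat x$, $m=1-\alpha/\beta$ and $\Delta=\eta_\alpha-\eta_\beta$. Then $\|Ah\|\le2\delta$. Concavity of $\tau\mapsto\tau^\theta$ gives $m\eta_\alpha\le\Delta/\theta$. Also,

$$e_\alpha^2-e_\beta^2=E_\alpha^2-E_\beta^2-2\langle h,\tilde x_\alpha-\tilde x_\beta\rangle.$$

Since $r_\beta=A(\hat x-\tilde x_\beta)+(\tilde y-y)$, it follows from (2.7) and (2.5) that

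$$2|\langle h,\tilde x_\alpha-\tilde x_\beta\rangle|\le2m\big(\|AS_\alpha h\|E_\beta+\delta\|S_\alpha h\|\big)\le C\Delta E_\beta+2m\delta\|S_\alpha h\|.$$

If $s\ge a$, then (2.4) with $r=a$ gives $2m\delta\|S_\alpha h\|\le Cm\eta_\alpha^2\le C\Delta\eta_\alpha$, and the claim follows.

If $s<a$, put $p=1+s/a=1/\theta\in[1,2)$. We use (2.4) with $r=s$, the moment inequality $\|h\|_{-s}\le\|h\|_{-a}^{s/a}\|h\|^{1-s/a}$, and $\|h\|\le e_\beta+E_\beta$. Together with Young's inequality they give

$$2\delta\|S_\alpha h\|\le C\eta_\alpha^p\big(e_\beta^{2-p}+E_\beta^{2-p}\big)\le\varepsilon e_\beta^2+C\varepsilon^{-(2-p)/p}\eta_\alpha^2+C\eta_\alpha(\eta_\alpha+E_\beta).$$

Here $(2-p)/p=2\gamma$. Multiplying by $m\le1$ and using $m\eta_\alpha\le\Delta/\theta$ completes the proof. $\square$

**THEOREM 4.2.** *For every $\hat x\in H$ and every $\tilde y$ with $\|A\hat x-\tilde y\|\le\delta$, the smallest $\varepsilon$-safe parameter satisfies*

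$$\|\tilde x_{\alpha_\varepsilon}-\hat x\|\le\sqrt{1+\varepsilon}\ \inf_{\alpha>0}\big\{\|\tilde x_\alpha-\hat x\|+C\varepsilon^{-\gamma}\delta\alpha^{-\theta}\big\}. \tag{4.1}$$

*Proof.* We may assume $\tilde y\neq0$. With $K$ from Lemma 4.1, let

$$F_\alpha=(E_\alpha^2+K^2\eta_\alpha^2)^{1/2},\qquad J_\alpha=F_\alpha+K\eta_\alpha.$$

The function $J$ is continuous on $(0,\infty]$ and tends to $\infty$ at $0$. So it has a minimizer $\alpha_*$.

For $\beta>\alpha_*$ put $\Delta=\eta_{\alpha_*}-\eta_\beta$. Then $F_\beta-F_{\alpha_*}\ge K\Delta$, and hence $F_\beta^2-F_{\alpha_*}^2\ge K\Delta E_\beta$. Therefore

$$E_\beta^2-E_{\alpha_*}^2\ge K\Delta E_\beta+K^2(\eta_{\alpha_*}^2-\eta_\beta^2)\ge K\Delta(E_\beta+K\eta_{\alpha_*}).$$

By Lemma 4.1, $\alpha_*$ is $\varepsilon$-safe, although it was defined through the unknown $\hat x$. Thus $\alpha_\varepsilon\le\alpha_*$. Since $\alpha_\varepsilon$ is $\varepsilon$-safe and $\hat x\in U$,

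$$E_{\alpha_\varepsilon}\le\sqrt{1+\varepsilon}\,E_{\alpha_*}\le\sqrt{1+\varepsilon}\,\min J\le\sqrt{1+\varepsilon}\,\inf_\alpha(E_\alpha+2K\eta_\alpha).\qquad\square$$

**THEOREM 4.3.** *If $s\ge a$, then (4.1) holds with $\varepsilon=0$ for $\alpha_G$ in place of $\alpha_\varepsilon$. If $s=0$, then (4.1) holds for the parameter $\alpha_R$ of Theorem 3.3.*

*Proof.* By Theorems 3.2 and 3.3, we need only consider values of $\alpha$ below the chosen parameter.

Let $s\ge a$, $\alpha<\alpha_G$ and $E=E_{\alpha_G}$. For $\tau<\alpha_G$, Lemma 2.2 and $S_\tau A=(AS_\tau)^*$ give

$$E_\tau\le E+\|S_\tau r_{\alpha_G}\|\le C(E+\eta_\tau).$$

By (3.1), $\delta\|w_\tau\|\le C\eta_\tau(E_\tau+\eta_\tau)\le C\eta_\tau(E+\eta_\tau)$. Since $G(\alpha)\le G(\alpha_G)$, the right inequality in (3.2) with $x=\hat x$ yields

$$E^2\le E_\alpha^2+C\int_\alpha^\infty\eta_\tau(E+\eta_\tau)\frac{d\tau}{\tau}\le E_\alpha^2+C\eta_\alpha(E+\eta_\alpha).$$

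Solving this quadratic inequality gives $E\le E_\alpha+C\eta_\alpha$.

Let $s=0$ and $\alpha<\alpha_R<\infty$. By (2.7),

$$\|\tilde x_\alpha-\tilde x_{\alpha_R}\|\le\|S_\alpha r_{\alpha_R}\|\le\frac{\alpha_R}\alpha\|S_{\alpha_R}r_{\alpha_R}\|=\frac{c\delta}\alpha.$$

If $\alpha_R=\infty$, the same bound follows from $\|\tilde y\|\le c\delta$. Finally, $c\le3\varepsilon^{-1/2}$ and $\gamma=1/2$. $\square$

**COROLLARY 4.4.** *For fixed $\varepsilon$, the rules of Theorems 4.2 and 4.3 converge as $\delta\to0$ for every $\hat x\in H$. If $\hat x\in M_{\rho,t}$ with $0<t\le s+a$, their error is at most*

$$C\rho^{1-\kappa}(\varepsilon^{-\gamma}\delta)^\kappa,\qquad\kappa:=\frac t{t+a}.$$

*Proof.* By (2.4), $E_\alpha\le\|\hat x-S_\alpha A\hat x\|+C\eta_\alpha$. Convergence follows from (4.1) and Lemma 2.2. For the rate, use (2.6) with $\alpha=(\varepsilon^{-\gamma}\delta/\rho)^{(s+a)/(t+a)}$. $\square$

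## 5. Lower estimates

The quantitative lower estimates use the following condition.

**(S)** $L^{-1}$ is compact, and the eigenvalues $\ell_1\le\ell_2\le\cdots$ of $L$ satisfy $\ell_{j+1}\le q\ell_j$ for some $q$.

It holds in the Green's function example of [3, Section 2], where $\ell_j=j^2$ and $A=\pi^{-2}L^{-1}$. Under (S), the min-max principle shows that the $j$-th eigenvalues of $A$ and $T$ are $\asymp\ell_j^{-a}$ and $\asymp\ell_j^{-(s+a)}$. From now on, constants may also depend on $q$ and $\ell_1$.

**THEOREM 5.1.** *Let $s<a$.*

*(i) If $\tilde y\notin H_{a-s}$, the only safe parameter is $\infty$. Hence every safe rule has worst-case error at least $\|\hat x\|$, for every $\hat x$ and every $\delta>0$.*

*(ii) Assume (S). Let $0<t\le s+a$, $0<\varepsilon\le1$ and $\varepsilon^{-\gamma}\delta\le\rho$. Then there are $\hat x\in M_{\rho,t}$ and $\tilde y$ with $\|A\hat x-\tilde y\|\le\delta$ such that every $\varepsilon$-safe $\alpha$ satisfies*

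$$\|\tilde x_\alpha-\hat x\|\ge k\rho^{1-\kappa}(\varepsilon^{-\gamma}\delta)^\kappa.$$

*Proof.* If $\alpha$ is $\varepsilon$-safe, comparison with $\beta=\infty$ gives

$$\|\tilde x_\alpha\|^2-2\langle\tilde x_\alpha,x\rangle\le\varepsilon\|x\|^2,\qquad x\in U. \tag{5.1}$$

(i) Let $\alpha<\infty$ be safe. As $R(A)$ is dense, there is $x_0$ with $\|Ax_0-\tilde y\|\le\delta/2$. Taking $x=x_0\pm h$ in (5.1) shows that $|\langle\tilde x_\alpha,h\rangle|\le\langle\tilde x_\alpha,x_0\rangle$ whenever $\|Ah\|\le\delta/2$. By duality, $\tilde x_\alpha\in R(A)=H_a$. Therefore $\tilde y=A\tilde x_\alpha+\alpha L^s\tilde x_\alpha\in H_{a-s}$. Since $L$ is unbounded, the complement of $H_{a-s}$ is dense in $H$, which gives the second assertion.

(ii) Put $\Lambda=k_0\varepsilon^{-\gamma}$, where $k_0\le\ell_1^{-(t+a)}$ is a small constant to be fixed last. Let $N$ be the largest eigenvalue of $L$ with $\Lambda\delta N^{t+a}\le\rho$. Let $\phi$ be a corresponding unit eigenvector, and put $\hat x=\Lambda\delta N^a\phi$. Then

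$$\hat x\in M_{\rho,t},\qquad\|\hat x\|\ge q^{-a}\rho^{1-\kappa}(\Lambda\delta)^\kappa,\qquad\|A\hat x\|\le c_2\Lambda\delta.$$

It suffices to find data for which every $\varepsilon$-safe $\alpha$ has $E_\alpha\ge\|\hat x\|/2$. If $c_2\Lambda\le1$, take $\tilde y=0$. Assume therefore that $c_2\Lambda>1$, that is, $\varepsilon^\gamma<c_2k_0$.

Let $\psi$ be a unit eigenvector of $A$ with eigenvalue $\sigma=(QN)^{-a}$, where $Q\ge1$ is chosen below. Put

$$\xi=\delta\psi/2,\qquad\tilde y=A\hat x+\xi,\qquad x=\hat x-\xi/\sigma.$$

Then $\tilde y-Ax=2\xi$, so $x\in U$.

Suppose that $\alpha$ is $\varepsilon$-safe and $E_\alpha<\|\hat x\|/2$. Then $\alpha<\infty$, and by (2.4),

$$\Lambda\delta N^a/2\le\|\tilde x_\alpha\|\le C\alpha^{-\theta}\Lambda\delta.$$

Hence $\alpha\le CN^{-(s+a)}$. By (5.1) and $\|\tilde x_\alpha\|^2-2\langle\tilde x_\alpha,\hat x\rangle\ge-\|\hat x\|^2$,

$$\frac2\sigma\langle S_\alpha\xi,\xi\rangle\le\|\hat x\|^2+\varepsilon\|x\|^2+\frac2\sigma|\langle\hat x,AS_\alpha\xi\rangle|. \tag{5.2}$$

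By (2.5), the last term is at most $C\sigma^{-1}\|\hat x\|_a\|\xi\|_{-a}\le C\Lambda\delta^2N^{2a}$. Since $\Lambda>1/c_2$, the right side of (5.2) is at most

$$C\delta^2N^{2a}(\Lambda^2+\varepsilon Q^{2a}).$$

For the left side, $\|\psi\|_a\le c_2/\sigma$ and the moment inequality give $\|\psi\|_{s/2}^2\le C(QN)^s$. By the Cauchy–Schwarz inequality,

$$\langle S_\alpha\psi,\psi\rangle\ge\big(\sigma+\alpha\|\psi\|_{s/2}^2\big)^{-1}\ge kQ^{-s}N^a.$$

So (5.2) implies

$$Q^{a-s}\le C_1(\Lambda^2+\varepsilon Q^{2a}), \tag{5.3}$$

with $C_1$ independent of $k_0$ and $Q$.

Put $Q_0=(2C_1\varepsilon)^{-1/(s+a)}$. As $\varepsilon^\gamma<c_2k_0$, this number is large when $k_0$ is small. By (S), we can then choose $\psi$ so that $1\le kQ_0\le Q\le Q_0$. For this choice $C_1\varepsilon Q^{2a}\le Q^{a-s}/2$, and (5.3) gives

$$k\varepsilon^{-2\gamma}\le Q^{a-s}\le2C_1k_0^2\varepsilon^{-2\gamma}.$$

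This is false for small $k_0$. $\square$

The next result shows why we maximize $G$ instead of following the classical recipe.

**THEOREM 5.2.** *Assume (S), $A=L^{-a}$ and $s>a$, and fix $t,\rho>0$. For all small $\delta$ there are $\hat x\in M_{\rho,t}$ and $\tilde y$ with $\|A\hat x-\tilde y\|\le\delta$ having the following property. If the error is nondecreasing on $[\alpha,\infty)$, then*

$$\|\tilde x_\alpha-\hat x\|\ge k\,\delta^{2t/(2t+s+a)},$$

*where $k$ may depend on $\rho$. The exponent is smaller than $t/(t+a)$.*

*Proof.* Let $\phi_1,\phi$ be unit eigenvectors of $L$ for $\ell_1$ and for some $N>\ell_1$. Put $\hat x=\rho N^{-t}\phi$ and $\tilde y=A\hat x+\delta\phi_1$. Then

$$E_\alpha^2=\frac{\delta^2}{(\ell_1^{-a}+\alpha\ell_1^s)^2}+\rho^2N^{-2t}\Big(\frac\alpha{\alpha+N^{-s-a}}\Big)^2.$$

The derivative at $\alpha=1$ is at most $-k\delta^2+2\rho^2N^{-2t-s-a}$. By (S), this is negative for some $N\asymp\delta^{-2/(2t+s+a)}$. Any $\alpha$ as in the statement then exceeds $1$, so $E_\alpha\ge\rho N^{-t}/2$. $\square$

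By (3.2), Theorem 5.2 applies to the smallest $\alpha$ with $D\ge\delta$ on $(\alpha,\infty)$.

## 6. The discrepancy principle of George and Nair

Put $B=\alpha R_\alpha$ and $z=W\tilde y$. In our notation, the principle of [3] chooses $\alpha$ from

$$\Phi(\alpha,\tilde y)=\frac{\|B^{3/2}z\|^2}{\|B^2z\|}=c\delta,\qquad c>c_1^{-(1-\theta)/2}. \tag{6.1}$$

A solution exists when $\|z\|>c\delta$ [3, Theorem 3.1]. Note that $c>\|W\|$. Constants may now depend on $c$. Let

$$t_*=\min\Big\{2a,\ \frac{3s+a}2\Big\}.$$

Then $t_*\le s+a$, with equality only for $s=a$.

**THEOREM 6.1.** *Let $\alpha$ solve (6.1).*

*(i) If $\hat x\in M_{\rho,t}$ with $0<t\le t_*$, then $\|\tilde x_\alpha-\hat x\|\le C\rho^{1-\kappa}\delta^\kappa$.*

*(ii) Assume (S) and $t_*\le t\le s+a$. There is a fixed $\hat x\in M_{\rho,t}$ such that, for all small $\delta$ and suitable $\tilde y$ with $\|A\hat x-\tilde y\|\le\delta$,*

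$$\|\tilde x_\alpha-\hat x\|\asymp\delta^{t_*/(t_*+a)},$$

*with constants depending also on $\hat x$.*

*Proof.* Write $\hat x=W^*u$. By (2.2), $z=T^\theta u+\zeta$ with $\|\zeta\|\le\|W\|\delta$, and

$$E_\alpha\asymp\|T^{1-\theta}R_\alpha z-u\|.$$

Since $0\le B\le I$, we have $\|B^{3/2}z\|\le\Phi(\alpha,\tilde y)=c\delta$.

(i) Put $\nu=t/(s+a)$ and $\mu=\nu+\theta$. The condition $t\le t_*$ means that $\kappa=\nu/\mu\le2/3$ and $\mu\le3/2$. Write $u=T^\nu v$ with $\|v\|\le C\rho$. Then $v\ne0$, because $c\delta\le\|z\|$. For $0\le b\le1$ we have $b\lambda^\nu\le(b^{3/2}\lambda^\mu)^\kappa$. Hölder's inequality therefore gives

$$\|Bu\|\le\|B^{3/2}T^\mu v\|^\kappa\|v\|^{1-\kappa}\le C\delta^\kappa\|v\|^{1-\kappa}. \tag{6.2}$$

Let $c'=(c+\|W\|)/2$, and define $\lambda_0$ by $\lambda_0^\mu\|v\|=(c'-\|W\|)\delta$. Let $P$ be the spectral projection of $T$ for $(\lambda_0,\infty)$. Split $z=z_1+z_2$ with $z_1=PT^\mu v$. Then

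$$\|z_2\|\le c'\delta,\qquad\|B^{3/2}z_1\|\le\alpha^{3/2}\lambda_0^{\mu-3/2}\|v\|\le C\delta(\alpha/\lambda_0)^{3/2}.$$

By (6.1),

$$\|B^{3/2}z\|^2=\langle B^{3/2}z,B^{3/2}z_1\rangle+\langle B^2z,Bz_2\rangle\le\|B^{3/2}z\|\,\|B^{3/2}z_1\|+\frac{c'}c\|B^{3/2}z\|^2.$$

As $c'<c$, both $\|B^{3/2}z\|$ and $\|B^{3/2}z_2\|$ are at most $C\delta(\alpha/\lambda_0)^{3/2}$. The moment inequality now gives

$$\|T^{1-\theta}R_\alpha z_2\|\le\alpha^{-\theta}\|B^\theta z_2\|\le\alpha^{-\theta}\|B^{3/2}z_2\|^{2\theta/3}\|z_2\|^{1-2\theta/3}\le C\delta\lambda_0^{-\theta}.$$

Also $T^{1-\theta}R_\alpha z_1-u=-BPu-(I-P)u$, whose norm is at most $\|Bu\|+\lambda_0^\nu\|v\|$. Both $\delta\lambda_0^{-\theta}$ and $\lambda_0^\nu\|v\|$ are at most $C\delta^\kappa\|v\|^{1-\kappa}$. Together with (6.2), this proves (i).

(ii) Let $\psi_1$ be a unit eigenvector of $T$ for its largest eigenvalue $\lambda_1$. By (2.2), $\lambda_1W^*\psi_1=L^{-s}AW^*\psi_1\in H_{s+a}$. Take $u=\tau\psi_1$ with $\tau>0$ so small that $\hat x\in M_{\rho,t}$.

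By (S), $T$ has a unit eigenvector $\psi$ with eigenvalue $\lambda\asymp\delta^{2/3}$. Choose $\tilde y$ so that

$$z=\tau\lambda_1^\theta\psi_1+\delta'\psi,\qquad\delta'=\delta/\|W^{-1}\|\le\|W\|\delta.$$

Then $\|A\hat x-\tilde y\|\le\delta$. Put $b_1=\alpha/(\lambda_1+\alpha)$ and $b=\alpha/(\lambda+\alpha)$.

From $\|B^{3/2}z\|\le c\delta$ we get $\alpha\le C\delta^{2/3}$ for small $\delta$. From $\|B^2z\|\ge b^2\delta'$ we get

$$c\delta\le\frac{\tau^2\lambda_1^{2\theta}b_1^3}{b^2\delta'}+\delta'.$$

Since $c>\|W\|$, it follows that $\alpha(\lambda+\alpha)^2\ge k\delta^2$. Thus $\alpha\asymp\delta^{2/3}$, and

$$E_\alpha\asymp\tau b_1+\frac{\delta'\lambda^{1-\theta}}{\lambda+\alpha}\asymp\delta^{2/3}+\delta^{1-2\theta/3}.$$

Finally, $\min\{2/3,\,1-2\theta/3\}=t_*/(t_*+a)$. $\square$

**REMARK.** In the version of [3] available to us, Theorem 4.3 states the optimal order for all $0<t\le s$. The proof of Theorem 4.2 there uses the boundedness of $(\alpha R_\alpha)^{1-t/a}$ uniformly in $\alpha$, which needs $t\le a$. Theorem 6.1 confirms the statement for $t\le2a$ and disproves it for $2a<t\le s$. For instance, in the example of [3] with $s=t=3$, the worst-case order is $\delta^{2/3}$ and not $\delta^{3/4}$.

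When $A=L^{-a}$ and $s=a$, (1.1) is Tikhonov regularization and $\Phi=D$. Under (S), $s=a$ is the only value for which (6.1) has optimal order on the whole range $0<t\le s+a$. The rule $\alpha_G$ has optimal order on this range, and is safe, for every $s\ge a$.

For $0<s<a$ our rule is given only through Proposition 3.1. We do not have a one-equation realization like those in Theorems 3.2 and 3.3.
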